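\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{eucal}
\usepackage[margin=3.0cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}

\newcommand{\Geom}{\mathbf{Geom}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathscr M(Cn,n)}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Optimal Coupling of Random Contingency Tables]{Optimal Coupling of Random Contingency Tables with Uniform Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a positive integer $C$, let $X$ be uniform among the $n\times n$ non-negative integer matrices with all line sums $Cn$, and let $Y$ have independent geometric entries of mean $C$. We prove that the minimum of $\E\sum_{i,j}|X_{ij}-Y_{ij}|$ over all couplings is $(1+o(1))\sqrt{2C(1+C)/\pi}\,n^{3/2}$ as $n\to\infty$, uniformly in $C$. To first order, this is also the expected distance from $Y$ to the nearest table. The least expected number of entries in which $X$ and $Y$ differ has order $n^{3/2}$, although changing $o(n^{3/2})$ entries on average turns $Y$ into some table. We also find the sharp $\ell^1$ asymptotics for uniform doubly stochastic matrices, and for square binary tables with equal line sums and density bounded away from $0$ and $1$.
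\end{abstract}

\maketitle

\section{Introduction.}
A contingency table is a non-negative integer matrix whose row and column sums, called its margins, are prescribed. A \textit{random contingency table} is one chosen uniformly from all tables with the given margins. According to the maximum entropy principle, developed in this setting by Barvinok \cite{Barvinok}, a large random table resembles a matrix of independent geometric variables. We ask how close the resemblance can be for the matrix as a whole. How much must the independent matrix be changed in order to become an exactly uniform table?

\subsection{Notations.}
\begin{enumerate}
\item A \textit{line} is a row or a column. We write $\Geom(c)$ for the geometric law on $\mathbb Z_{\geq0}$ with mean $c$, and $G$ for a standard Gaussian variable.
\item For random matrices $V,V'$ of the same size, or for their laws,
\[
W_1(V,V')=\inf\E\sum_{i,j}|V_{ij}-V'_{ij}|,\qquad W_0(V,V')=\inf\E\,\#\{(i,j):V_{ij}\neq V'_{ij}\},
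\]
where the infima run over all couplings.
\item Entropy, relative entropy and mutual information are denoted by $H$, $D(\cdot\|\cdot)$ and $I$. The \textit{Gibbs inequality} is $\E_Pf\leq D(P\|Q)+\log\E_Qe^f$.
\item The letter $K$ stands for a large absolute constant that may change from line to line, and $n$ is always sufficiently large. The positive integer $C$ may depend on $n$ in any way, so the limits we prove are uniform in $C$.
\end{enumerate}

\subsection{Setup and Main Results.}
Write $\M$ for the set of $n\times n$ tables in which every line sums to $Cn$. Let $X$ be uniform on $\M$, and let $Y$ be an $n\times n$ matrix of independent $\Geom(C)$ variables. Then $X$ has the law of $Y$ conditioned on $Y\in\M$. Put
\[
\sigma^2=C(1+C)=\Var Y_{11},\qquad \bar x=\frac{x-C}{\sigma}.
\]
Wu's study \cite{Wu} of this model begins with the following estimate, which he credits to Dittmer, Lyu and Pak \cite{DLP}.

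\begin{Th}[Marginal Distribution, {\cite[Theorem 1.1]{Wu}}]\label{known}
For fixed $C\geq2$ and $\varepsilon>0$, the total variation distance between $X_{11}$ and $Y_{11}$ is $O(n^{-1/2+\varepsilon})$.
\end{Th}

The proof transfers Hoeffding's inequality for $n^{-2}\sum_{i,j}\mathbf 1_{\{Y_{ij}\in A\}}$ from $Y$ to $X$. With the bounded differences inequality, it gives the same rate for every statistic that moves by at most $n^{-2}$ when one entry is changed. By Kantorovich duality, the largest value of $|\E f(X)-\E f(Y)|$ over such statistics is $n^{-2}W_0(X,Y)$. So the argument really bounds the cost of coupling the two whole matrices. Our main result finds the $\ell^1$ version of this cost, including its constant.

\begin{Th}[Optimal Coupling]\label{main}
As $n\to\infty$, uniformly over positive integers $C$,
\[
W_1(X,Y)=(1+o(1))\sqrt{\frac{2C(1+C)}{\pi}}\;n^{3/2}.
\]
The quantity $\E\min_{x\in\M}\sum_{i,j}|Y_{ij}-x_{ij}|$ has the same asymptotics.
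\end{Th}

In other words, requiring the repaired matrix to be exactly uniform costs nothing to first order. This is false if we count the changed entries instead.

\begin{Th}[Number of Changed Entries]\label{hamming}
There is an absolute constant $K$ such that, for all $n\geq K$ and all positive integers $C$,
\[
K^{-1}n^{3/2}\leq W_0(X,Y)\leq Kn^{3/2}.
\]
On the other hand, $\E\min_{x\in\M}\#\{(i,j):Y_{ij}\neq x_{ij}\}=o(n^{3/2})$, uniformly in $C$.
\end{Th}

Thus the $\varepsilon$ in Theorem \ref{known} can be removed, and the exponent $1/2$ is optimal for the class of statistics covered by its proof. The lower bound concerns this class; we do not claim it for a single entry. Finally, the sharp constant carries over to two related models.

\begin{Th}[Doubly Stochastic and Binary Matrices]\label{others}
\leavevmode
\begin{enumerate}
\item Let $\mathsf B$ be a uniform $n\times n$ doubly stochastic matrix, and let $\mathsf E$ have independent exponential entries of mean $1$. Then $W_1(n\mathsf B,\mathsf E)=(1+o(1))\sqrt{2/\pi}\,n^{3/2}$.
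\item Fix $\delta>0$, and let $p=p(n)\in[\delta,1-\delta]$ with $pn\in\mathbb Z$. Let $X'$ be uniform among the $n\times n$ binary matrices with all line sums $pn$, and let $Y'$ have independent Bernoulli$(p)$ entries. Then $W_1(X',Y')=(1+o(1))\sqrt{2p(1-p)/\pi}\,n^{3/2}$.
\end{enumerate}
\end{Th}

Here is an outline of the proof of Theorem \ref{main}. The lower bound is the cost of correcting the row sums alone. To match it, almost every change must help both its row and its column. We therefore lower entries only where an overfull row meets an overfull column, and raise them only where two underfull lines meet. Such a repair leaves a low-rank bias of order $\sigma n^{-1/2}$ per entry, which is as large as the repair itself. The main point is that a well-chosen bias cannot be located once the original margins are forgotten. Section \ref{secGauss} proves the inequality behind this, and Section \ref{secMain} deduces that large blocks of the repaired matrix have nearly the least possible relative entropy. Section \ref{secBlocks} shows that such blocks are within $o(\sigma n^{3/2})$ of those of $X$.

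\subsection{Comparison with earlier work and open problems.}
The transfer argument of \cite{DLP,Wu} appears for doubly stochastic matrices in the work of Chatterjee, Diaconis and Sly \cite{CDS}. Lyu and Mukherjee \cite{LM} extended it to tame margins and general base measures. For fixed $C$ it loses a factor $e^{O(n\log n)}$, so Marton's inequality \cite{Marton} gives $W_0(X,Y)=O(n^{3/2}\sqrt{\log n})$. For binary tables with fixed $p\leq0.49$, the same bound follows from the sandwich coupling of Klimo\v{s}ov\'a, Reiher, Ruci\'nski and \v{S}ileikis \cite[Theorem 2]{KRRS}. We know of no better bound in the literature, and of no sharp constant for any of the three models. Winstein \cite{Winstein} determined the order of the analogous distance between certain exponential random graphs and Erd\H{o}s--R\'enyi graphs.

Several of our tools are borrowed. Coupling one entry at a time through the chain rule for entropy is Marton's method. Conditioning a second moment on the empirical law of a planted signal comes from work on detection thresholds \cite{BMNN,PWBM}. Hirst \cite{Hirst} studied cheap couplings below a detection threshold for sparse block models. Lemma \ref{row} adapts \cite[Proposition 3.6]{Wu} and \cite[Lemma 3.3]{CDS}.

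We do not know whether $n^{-3/2}W_0(X,Y)$ converges for fixed $C$. The second-order term in Theorem \ref{main} is also open. It would be interesting to decide whether uniformity remains free for non-uniform margins, in particular near the phase transition of \cite{DLP}.

\section{Preliminary Estimates.}\label{secPrelim}
Since $\sigma\log(1+1/C)\geq1/\sqrt2$, we have $\E e^{|\bar Y_{11}|/2}\leq K$. For $|\theta|$ at most a small absolute constant $\theta_0$, define
\[
\psi(\theta)=\log\E e^{\theta\bar Y_{11}},\qquad \nu_\theta(x)=e^{\theta\bar x-\psi(\theta)}\,\PP(Y_{11}=x).
\]
The law $\nu_\theta$ is geometric with mean $C+\sigma\psi'(\theta)$ and variance $\sigma^2\psi''(\theta)$, and
\begin{equation}\label{psi}
\psi(\theta)=\theta^2/2+O(|\theta|^3),\qquad \psi''(\theta)=1+O(|\theta|).
\end{equation}
For an array $v=(v_{ij})$, we write $\nu_v$ for the product of the laws $\nu_{v_{ij}}$.

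\begin{Lemma}\label{entry}
Let $|s|,|t|\leq\theta_0$.
\begin{enumerate}
\item There is a Markov kernel $y\mapsto y'$ taking $\nu_t$ to $\nu_s$ such that $d=(y'-y)/\sigma$ is zero or has the sign of $s-t$, and
\begin{gather*}
\E[d\mid y]=(s-t)(1+\chi\bar y)\big(1+O(|s|+|t|)\big),\\
\Var(d\mid y)\leq K|s-t|(1+|\bar y|),\qquad \E[d^4\mid y]\leq K(1+\bar y^4).
\end{gather*}
Here $|\chi|\leq K$, and $\chi$ depends only on $C$ and the sign of $s-t$. In particular, $W_1(\nu_s,\nu_t)\leq K\sigma|s-t|$.
\item If $P$ is a law on $\mathbb Z_{\geq0}$ and $D=D(P\|\nu_t)$, then $W_1(P,\nu_t)\leq K\sigma(\sqrt D+D)$.
\item For real $u$, $|\E_{\nu_t}e^{\mathrm iu\bar x}|\leq\big(1+2\sigma^2\psi''(t)(1-\cos(u/\sigma))\big)^{-1/2}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $c$ and $c'$ be the means of $\nu_t$ and $\nu_s$. If $c'\leq c$, take $y'$ binomial with parameters $y$ and $c'/c$. If $c'>c$, add to $y$ a sum of $y+1$ independent $\Geom(\frac{c'-c}{1+c})$ variables. Generating functions show that both kernels take $\Geom(c)$ to $\Geom(c')$. The conditional means of $y'-y$ are $(c'-c)y/c$ and $(c'-c)(y+1)/(c+1)$. By \eqref{psi}, this gives the formula for $\E[d\mid y]$, with $\chi=\sigma/C$ and $\chi=\sigma/(1+C)$ respectively. In both cases $\Var(y'\mid y)\leq K|\E[y'-y\mid y]|$ and $\E[(y'-y)^4\mid y]\leq K(y+1)^4$. This proves (1).

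If $f$ is $1$-Lipschitz and centered under $\nu_t$, the exponential moment bound gives $\log\E_{\nu_t}e^{\lambda f/\sigma}\leq K\lambda^2$ for $0<\lambda\leq\theta_0$. By the Gibbs inequality, $\E_Pf\leq\sigma(D/\lambda+K\lambda)$. Taking $\lambda=\min(\sqrt D,\theta_0)$ and using Kantorovich duality proves (2). Part (3) holds with equality, by the formula for the geometric characteristic function.
\end{proof}

\begin{Lemma}\label{local}
Let $T_\ell$ be a sum of $\ell$ independent copies of $\bar Y_{11}$, and put $\varphi_\ell(z)=\sigma\sqrt{2\pi\ell}\,\PP(T_\ell=z)$. Then $\varphi_\ell\leq K$ for all $\ell\geq1$. If $\ell\to\infty$ and $A$ runs through random variables for which $A^2/\ell$ is uniformly integrable, then
\[
\E\log\varphi_\ell(A)\leq-\frac{\E A^2}{2\ell}+o(1).
\]
\end{Lemma}
\begin{proof}
The bound for $\ell=1$ is immediate. Let $\ell\geq2$. By Lemma \ref{entry}(3), on $|u|\leq\pi\sigma\sqrt\ell$ the characteristic function of $T_\ell/\sqrt\ell$ has modulus at most
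\[
\Big(1+\frac{4u^2}{\pi^2\ell}\Big)^{-\ell/2}\leq\Big(1+\frac{2u^2}{\pi^2}\Big)^{-1}.
\]
It tends to $e^{-u^2/2}$ for each $u$, uniformly in $C$. Fourier inversion and dominated convergence give $\varphi_\ell\leq K$ and $\varphi_\ell(z)\leq e^{-z^2/2\ell}+o(1)$ uniformly in $z$. So $\log\varphi_\ell(z)\leq-\min(z^2/2\ell,M)+o(1)$ for every fixed $M$. Take expectations and let $M\to\infty$.
\end{proof}

We need one enumeration result. It is obtained by multiplying the formula of Canfield and McKay by the common probability of the tables that it counts. Their hypothesis holds here for every sequence $C(n)\geq1$.

\begin{Th}[{\cite[Theorem 1]{CM}}]\label{CM}
For $n'\in\{n-1,n\}$, let $p_{n'}$ be the probability that an $n'\times n$ matrix of independent $\Geom(C)$ variables has all row sums $Cn$ and all column sums $Cn'$. Then, uniformly in $C$,
\[
p_{n'}=(2\pi\sigma^2)^{-(n'+n-1)/2}\,(n')^{-(n-1)/2}\,n^{-(n'-1)/2}\,e^{O(1)}.
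\]
\end{Th}

\begin{Lemma}\label{row}
For $j\leq2n/3$, the law of $(X_{11},\ldots,X_{1j})$ has density at most $K$ with respect to that of $(Y_{11},\ldots,Y_{1j})$.
\end{Lemma}
\begin{proof}
Among all column margins, the constant one admits the most $(n-1)\times n$ tables with row sums $Cn$; see \cite[Corollary 3.3]{Wu}. Indeed, once the other columns are fixed, the number of ways to fill two columns is a coefficient of a product of polynomials $1+z+\cdots+z^a$. Such a product is symmetric and unimodal, so balancing two column sums never lowers the count.

Hence the first row of $X$ equals a given vector of sum $Cn$ with at most $p_{n-1}/p_n\leq K\sigma\sqrt n$ times the corresponding probability for $Y$. Now sum over the last $n-j$ coordinates. Their total is prescribed, so by Lemma \ref{local} they contribute a factor of at most $K/(\sigma\sqrt{n-j})$.
\end{proof}

\section{Entropy of Large Blocks.}\label{secBlocks}
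For an $n\times n$ matrix $V$, let $V^{(\ell)}$ be its top left block of side $k=n-\ell$. For a $k\times k$ array $x$, let $z_1(x),\ldots,z_{2k}(x)$ be the line sums of $(\bar x_{ij})$. Put
\[
\kappa_\ell=k\log\frac n\ell-\frac{k^2}{n}.
\]
Whenever $\eta\in(0,1/2)$ is fixed, we take $\ell=\lceil\eta n\rceil$ and allow the $o(\cdot)$ terms to depend on $\eta$.

\begin{Def}[Nearly Balanced Matrix]
A sequence of random $n\times n$ non-negative integer matrices $V$ is \textit{nearly balanced} if its laws are invariant under row permutations and column permutations, and
\[
\E\bar V_{11}^4=O(1),\qquad \E\bar V_{11}^2\to1,\qquad \E\Big(\sum_j\bar V_{1j}\Big)^2+\E\Big(\sum_i\bar V_{i1}\Big)^2=o(n).
\]
\end{Def}

\begin{Lemma}\label{sums}
Let $V$ be nearly balanced and $A_j=\bar V_{11}+\cdots+\bar V_{1j}$. Then $\E A_j^2=j(n-j)/n+o(n)$ uniformly in $j\leq n$, and the variables $A_j^2/n$ are uniformly integrable. The same holds for columns. Moreover, $\E\bar V_{12}\bar V_{21}=o(1/n)$.
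\end{Lemma}
\begin{proof}
Expanding $\E A_n^2=o(n)$ gives $\E\bar V_{11}\bar V_{12}=-(1+o(1))/n$, and the formula for $\E A_j^2$ follows. The sum of all $\bar V_{ij}$ has second moment at most $n^2\E A_n^2=o(n^3)$. Expanding this moment gives the last claim.

Given the multiset of entries in the first row, $A_j-jA_n/n$ is a sum of $j$ draws without replacement from a centered population. Its fourth moment is at most the one for draws with replacement \cite[Theorem 4]{Hoeffding}, so $\E(A_j-jA_n/n)^4=O(n^2)$. Since $A_n/\sqrt n\to0$ in $L^2$, uniform integrability follows.
\end{proof}

\begin{Lemma}\label{entropyX}
For all $1\leq\ell<n$,
\begin{equation}\label{crude}
D(X^{(\ell)}\|Y^{(\ell)})\leq n\log(Kn/\ell).
\end{equation}
The matrix $X$ is nearly balanced, and for fixed $\eta$,
\begin{equation}\label{fine}
D(X^{(\ell)}\|Y^{(\ell)})\leq\kappa_\ell+\ell\log(Kn/\ell)+o(n).
\end{equation}
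\end{Lemma}
\begin{proof}
Condition on $Y^{(\ell)}=x$. For $Y$ to lie in $\M$, the last $\ell$ entries of each of the first $k$ rows and first $k$ columns must have a prescribed sum. These $2k$ events are independent. Given those entries, the remaining $\ell\times\ell$ corner must have prescribed margins.

Expose the corner in the order first row, first column, second row, second column, and so on. The first $2\ell-1$ lines contain $\ell,\ell-1,\ell-1,\ldots,1,1$ new entries. By Lemma \ref{local}, the corner has any given margins with probability at most
\[
(K/\sigma)^{2\ell-1}\big(\ell!\,(\ell-1)!\big)^{-1/2}\leq K^\ell\sigma^{1-2\ell}\ell^{-\ell}.
\]
Divide by $p_n$ and apply Theorem \ref{CM}. The powers of $\sigma$ cancel, leaving
\begin{equation}\label{density}
\frac{\PP(X^{(\ell)}=x)}{\PP(Y^{(\ell)}=x)}\leq K^\ell\Big(\frac n\ell\Big)^n\prod_{r=1}^{2k}\varphi_\ell(-z_r(x)).
\end{equation}
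Since $\varphi_\ell\leq K$, this proves \eqref{crude}.

Relative entropy with respect to a product measure is superadditive, so \eqref{crude} with $\ell=\lceil n/2\rceil$ gives $D(X_{11}\|Y_{11})=O(1/n)$. Also $\E\bar X_{11}^4\leq K$ by Lemma \ref{row}. Pinsker's inequality then yields $\E\bar X_{11}^2\to1$, and $X$ is nearly balanced. For fixed $\eta$, Lemmas \ref{local} and \ref{sums} give $\E\log\varphi_\ell(-z_r(X^{(\ell)}))\leq-k/(2n)+o(1)$. Substituting in \eqref{density} proves \eqref{fine}.
\end{proof}

The next proposition lets us recognize an almost uniform table from its entropy.

\begin{Prop}\label{stability}
Let $V$ be nearly balanced. Suppose that for each fixed $\eta$,
\[
D(V^{(\ell)}\|Y^{(\ell)})\leq\kappa_\ell+\varepsilon(\eta)n+o(n),
\]
where $\varepsilon(\eta)\to0$ as $\eta\to0$. Then $W_1(V^{(\ell)},X^{(\ell)})=o(\sigma n^{3/2})$ for each fixed $\eta$.
\end{Prop}
\begin{proof}
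We construct a matrix $\Xi$, not depending on $V$ or $\eta$, with $W_1(V^{(\ell)},\Xi^{(\ell)})=o(\sigma n^{3/2})$. This suffices, because $X$ also satisfies the hypothesis by Lemma \ref{entropyX}.

Let $[u]$ be the point of $[-n^{-2/5},n^{-2/5}]$ nearest to $u$, and define
\[
u_{ij}(x)=-\frac{\sum_{j'<j}\bar x_{ij'}}{n-j+1},\qquad v_{ij}(x)=-\frac{\sum_{i'<i}\bar x_{i'j}}{n-i+1},\qquad \theta_{ij}=[u_{ij}]+[v_{ij}].
\]
Generate $\Xi$ in lexicographic order, giving $\Xi_{ij}$ the conditional law $\nu_{\theta_{ij}(\Xi)}$. For $i,j\leq k$, the function $\theta_{ij}$ involves only the top left block. So the logarithm of the density of $\Xi^{(\ell)}$ with respect to $Y^{(\ell)}$ is $\sum_{i,j\leq k}(\theta_{ij}\bar x_{ij}-\psi(\theta_{ij}))$.

Evaluate these functions at $V$. By Lemma \ref{sums}, uniformly in $i,j\leq k$,
\[
\E u_{ij}^2=\frac1{n-j+1}-\frac1n+o(1/n),\qquad \E([u_{ij}]-u_{ij})^2=o(1/n),
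\]
and $\E u_{ij}v_{ij}=o(1/n)$. The entries $V_{ij},\ldots,V_{in}$ are exchangeable given the earlier entries of row $i$. Therefore
\[
\E\big([u_{ij}]\bar V_{ij}\big)=\E\Big([u_{ij}]\Big(u_{ij}+\frac{\sum_{j'\leq n}\bar V_{ij'}}{n-j+1}\Big)\Big)=\E u_{ij}^2+o(1/n).
\]
The corresponding estimates hold for $v_{ij}$. As $|\theta_{ij}|^3=O(n^{-6/5})$, \eqref{psi} gives
\[
\E\sum_{i,j\leq k}\big(\theta_{ij}\bar V_{ij}-\psi(\theta_{ij})\big)=\frac12\sum_{i,j\leq k}\big(\E u_{ij}^2+\E v_{ij}^2\big)+o(n)=\kappa_\ell+o(n).
\]
Thus $D:=D(V^{(\ell)}\|\Xi^{(\ell)})\leq\varepsilon(\eta)n+o(n)$. Enlarging the block can only increase relative entropy, so $\varepsilon(\eta)$ may be replaced here by $\varepsilon(\eta')$ for any $\eta'<\eta$. Hence $D=o(n)$.

Now generate $V^{(\ell)}$ and $\Xi^{(\ell)}$ together in lexicographic order. At each step, use a $W_1$-optimal coupling of the two laws of the next entry given their respective pasts. Put $\delta_{ij}=\E|\bar V_{ij}-\bar\Xi_{ij}|$. Let $\sigma e_{ij}$ be the expected $W_1$ distance from the conditional law of $V_{ij}$ to $\nu_{\theta_{ij}(V)}$. Lemma \ref{entry}(2), the chain rule and Cauchy--Schwarz give $\sum e_{ij}\leq K(k\sqrt D+D)=o(n^{3/2})$. By Lemma \ref{entry}(1), for an absolute constant $K_0$,
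\[
\delta_{ij}\leq e_{ij}+\frac{K_0}\ell\Big(\sum_{j'<j}\delta_{ij'}+\sum_{i'<i}\delta_{i'j}\Big).
\]
Multiply by $w_{ij}=e^{-4K_0(i+j)/\ell}$ and sum. Since $\sum_{r\geq1}e^{-4K_0r/\ell}\leq\ell/(4K_0)$, we get $\sum w_{ij}\delta_{ij}\leq\sum e_{ij}+\frac12\sum w_{ij}\delta_{ij}$. So $\sum\delta_{ij}\leq2e^{8K_0/\eta}\sum e_{ij}=o(n^{3/2})$.
\end{proof}

It remains to account for the entries outside the block.

\begin{Lemma}\label{border}
For $1\leq\ell<n$,
\[
W_1(X,Y)\leq W_1(X^{(\ell)},Y^{(\ell)})+K\sigma n\Big(\sqrt{\ell\log(Kn/\ell)}+\log^2n\Big).
\]
Moreover, $W_0(X,Y)\leq Kn^{3/2}$.
\end{Lemma}
\begin{proof}
Start with an optimal coupling of the blocks, and put $\ell_r=\lceil2^{-r}\ell\rceil$. As long as $\ell_r>1$, extend the coupling from side $n-\ell_r$ to side $n-\ell_{r+1}$, one entry at a time. At each step, couple $\Geom(C)$ optimally with the law of the next entry of $X$ given its earlier entries.

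Stage $r$ adds at most $2n\ell_r$ entries. By \eqref{crude} and the chain rule, their expected conditional relative entropies total at most $D_r=n\log(Kn/\ell_r)$. By Lemma \ref{entry}(2), the stage costs at most $K\sigma(\sqrt{2n\ell_rD_r}+D_r)$. The last row and column cost at most $K\sigma n$ under any coupling. Summing over $r$ proves the first bound.

For $W_0$, start with the empty block, $\ell=n$, and use maximal couplings. By Pinsker's inequality, stage $r$ costs at most $\sqrt{n\ell_rD_r}$. These costs sum to $O(n^{3/2})$, and the last two lines cost at most $2n$.
\end{proof}

\section{A Gaussian Inequality.}\label{secGauss}
In this section we choose the repair rule. Let $m=(2\pi)^{-1/2}=\frac12\E|G|$, and define $r_0>0$ by $\E(|G|-r_0)_+=m$. Put
\[
a(g)=\frac{\min(|g|,r_0)}m,\qquad b(g)=(|g|-r_0)_+,
\]
so that $|g|=ma(g)+b(g)$, $\E a(G)=1$ and $\E b(G)=m$. Define
\[
\Delta(g,h)=(\sgn g+\sgn h)\big(a(g)b(h)+b(g)a(h)\big),\qquad S(g,h)=g+h-\Delta(g,h).
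\]
The function $\Delta$ will give the correction where a row and a column with standardized excesses $g$ and $h$ meet, and $S$ is the bias that remains. If $\Delta(g,h)\neq0$, then $g$, $h$ and $\Delta(g,h)$ all have the same sign. Since $a$ is bounded, $\Delta$ and $S$ are $O(|g|+|h|)$.

Define $U=(U_1,U_2):\mathbb R\to\mathbb R^2\times\mathbb R^2$ by
\[
U_1(g)=\frac{\sgn g}{\sqrt2}\big(a(g),b(g)\big),\qquad U_2(g)=\sqrt2\,\big(b(g)-m,\,a(g)-1\big).
\]
Then $U$ is Lipschitz, $\E U(G)=0$, and
\begin{equation}\label{factor}
S(g,h)=-U_1(g)\cdot U_2(h)-U_2(g)\cdot U_1(h).
\end{equation}
As $U_1$ is odd and $U_2$ is even, the covariance matrix $\Sigma$ of $U(G)$ is block diagonal, with blocks $\Sigma_1,\Sigma_2$. Let $\lambda_i$ be the largest eigenvalue of $\Sigma_i$, and let $\mu_i=\E|U_i(G)|^4$.

\begin{Lemma}\label{numbers}
We have $\lambda_1<0.7$, $\lambda_2<0.64$, $\mu_1<1$ and $\mu_2<2$. Consequently,
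\[
\Theta:=\frac{\mu_1}{1-\lambda_1^2}+\frac{\mu_2}{1-\lambda_2^2}<\frac1{0.51}+\frac2{0.59}<5.4.
\]
\end{Lemma}
\begin{proof}
The defining equation $2me^{-r_0^2/2}-r_0\PP(|G|>r_0)=m$ gives $r_0=0.49459$ to five decimals. Write $a=a(G)$, $b=b(G)$, and
\[
\alpha_j=\E[a^j;|G|\leq r_0],\qquad \beta_j=\E[b^j;|G|>r_0].
\]
Then $\alpha_1=2(1-e^{-r_0^2/2})$ and $\beta_1=m$. For $j\geq1$, integration by parts gives
\[
\alpha_{j+1}=2\pi j\alpha_{j-1}-2(r_0/m)^je^{-r_0^2/2},\qquad \beta_{j+1}=j\beta_{j-1}-r_0\beta_j.
\]
The values, each within $10^{-4}$, are
\[
\begin{array}{c|ccccc}
j&0&1&2&3&4\\ \hline
\alpha_j&0.3791&0.2303&0.1880&0.1733&0.1709\\
\beta_j&0.6209&0.3989&0.4236&0.5884&0.9797
\end{array}
\]
We have $b=0$ on $\{|G|\leq r_0\}$ and $a=r_0/m$ elsewhere, so these values determine all the required moments. With each decimal below accurate to $10^{-3}$,
\[
\Sigma_1\approx\frac12\begin{pmatrix}1.142&0.495\\0.495&0.424\end{pmatrix},\qquad
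\Sigma_2\approx2\begin{pmatrix}0.264&0.096\\0.096&0.142\end{pmatrix},
\]
\begin{align*}
\mu_1&=\tfrac14\E(a^2+b^2)^2\approx\tfrac14(1.638+2\cdot0.651+0.980),\\
\mu_2&=4\E\big((b-m)^2+(a-1)^2\big)^2\approx4(0.369+2\cdot0.029+0.066).
\end{align*}
Allowing for these errors gives $\lambda_1<0.699$, $\lambda_2<0.638$, $\mu_1<0.982$ and $\mu_2<1.99$.
\end{proof}

\begin{Prop}\label{gauss}
Let $(G_1,G_1')$ and $(G_2,G_2')$ be independent pairs, each an arbitrary coupling of two standard Gaussian variables. Then
\[
\E\big[S(G_1,G_2)S(G_1',G_2')\big]\leq I(G_1;G_1')+I(G_2;G_2').
\]
\end{Prop}
\begin{proof}
Write $|\cdot|$ for the Frobenius norm, and let $\Gamma_i=\E\,U(G_i)U(G_i')^{\mathsf T}$. Let $J$ be the orthogonal matrix exchanging the two copies of $\mathbb R^2$. By \eqref{factor}, the left side equals $\tr(J\Gamma_2J\Gamma_1^{\mathsf T})\leq\frac12|\Gamma_1|^2+\frac12|\Gamma_2|^2$. It therefore suffices to show, for a single pair $(G,G')$ with matrix $\Gamma$, that
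\begin{equation}\label{goal}
\tfrac12|\Gamma|^2\leq I(G;G').
\end{equation}

Put $B=(\Gamma\Gamma^{\mathsf T})^{1/2}$ and $B'=(\Gamma^{\mathsf T}\Gamma)^{1/2}$, and define
\[
F=U(G)^{\mathsf T}\Gamma U(G'),\qquad q=U(G)^{\mathsf T}BU(G),\qquad q'=U(G')^{\mathsf T}B'U(G').
\]
The singular value decomposition of $\Gamma$ shows that $F\leq(q+q')/2$. So $R=F-(q+q')/12$ satisfies $R_+\leq5(q+q')/12$. Let $\E_0$ denote expectation when $G$ and $G'$ are independent. Under $\E_0$, the variable $F$ has mean zero given either $G$ or $G'$. Hence
\[
\E R-\E_0R=|\Gamma|^2,\qquad \E_0R^2\leq\E_0F^2+\frac{\E q^2+\E q'^2}{72},\qquad \E R_+^2\leq\frac{25(\E q^2+\E q'^2)}{72}.
\]
Also $\E_0F^2=\tr(\Sigma\Gamma\Sigma\Gamma^{\mathsf T})\leq\frac12|\Sigma\Gamma|^2+\frac12|\Gamma\Sigma|^2=\frac12|\Sigma B|^2+\frac12|\Sigma B'|^2$.

We truncate $R$ with the function $\log(1+x+x^2/2)$, a device used by Catoni \cite{Catoni}. The derivative of $x-\log(1+x+x^2/2)$ is $x^2/(2+2x+x^2)$. This is non-negative, and it is at most $x/(2+2\sqrt2)$ for $x\geq0$. Thus, for every real $x$,
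\[
x\leq\log(1+x+x^2/2)+0.104\,x_+^2.
\]
By the Gibbs inequality, $\E\log(1+R+R^2/2)\leq I(G;G')+\E_0R+\frac12\E_0R^2$. Combining these estimates, and using $(1+50\cdot0.104)/36<0.18$, we obtain
\begin{equation}\label{almost}
|\Gamma|^2\leq I(G;G')+\tfrac14\big(|\Sigma B|^2+0.18\,\E q^2\big)+\tfrac14\big(|\Sigma B'|^2+0.18\,\E q'^2\big).
\end{equation}

Let $b_1,b_2$ be the norms of the diagonal $2\times2$ blocks of $B$, and let $b_3$ be the norm of either off-diagonal block. The diagonal blocks give the even part of $q$, and the others give its odd part. The two parts are orthogonal. By Minkowski and Cauchy--Schwarz,
\begin{align*}
\E q^2&\leq(b_1\sqrt{\mu_1}+b_2\sqrt{\mu_2})^2+4b_3^2\sqrt{\mu_1\mu_2}\\
&\leq(b_1\sqrt{\mu_1}+b_2\sqrt{\mu_2})^2+(b_3\sqrt{\mu_1}+b_3\sqrt{\mu_2})^2\\
&\leq\Theta\big[(1-\lambda_1^2)(b_1^2+b_3^2)+(1-\lambda_2^2)(b_2^2+b_3^2)\big]\leq\Theta\big(|B|^2-|\Sigma B|^2\big).
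\end{align*}
Lemma \ref{numbers} gives $0.18\,\Theta<1$. So $|\Sigma B|^2+0.18\,\E q^2\leq|B|^2=|\Gamma|^2$, and likewise for $B'$. Now \eqref{almost} implies \eqref{goal}.
\end{proof}

\begin{Lemma}\label{perm}
Let $k\to\infty$ with $k\leq n$. Let $g,h\in\mathbb R^k$ be deterministic vectors, each with at most $k^{1/3}$ distinct coordinates. Suppose that their empirical laws converge to the standard Gaussian law, weakly and in second moment. If $g',h'$ are independent uniform rearrangements of $g,h$, then
\[
\log\E\exp\Big(\frac1n\sum_{i,j\leq k}S(g_i,h_j)S(g_i',h_j')\Big)\leq o(k).
\]
\end{Lemma}
\begin{proof}
Let $\rho_1,\rho_2$ be the empirical laws of the pairs $(g_i,g_i')$ and $(h_j,h_j')$. The exponent is $k^2\Omega/n$, where
\[
\Omega=\iint S(x,y)S(x',y')\,d\rho_1(x,x')\,d\rho_2(y,y').
\]
There are $e^{o(k)}$ possible pairs $(\rho_1,\rho_2)$. By Stirling's formula for multinomial coefficients, each has probability at most $\exp(-kI(\rho_1)-kI(\rho_2)+o(k))$, where $I(\rho)$ is the mutual information of a pair with law $\rho$. So it suffices to show that the maximum of $\Omega_+-I(\rho_1)-I(\rho_2)$ has upper limit at most $0$.

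Any subsequence of maximizers has a further subsequence converging weakly to two couplings of standard Gaussians. Along it, $\Omega$ converges to its value at the limit. This follows from \eqref{factor}, since $U$ is Lipschitz and the squares of the coordinates are uniformly integrable. Mutual information is lower semicontinuous, so Proposition \ref{gauss} finishes the proof.
\end{proof}

\section{The Optimal Coupling.}\label{secMain}
Let $N=\lceil\log n\rceil$. Round $n^{-1/2}\sum_j\bar Y_{ij}$ and $n^{-1/2}\sum_i\bar Y_{ij}$ to the nearest points of $N^{-1}\mathbb Z\cap[-N,N]$, and call the results $g_i$ and $h_j$. These variables have bounded moments of every order and converge in law to $G$. The rounding errors tend to $0$ in $L^p$ for every finite $p$. Put
\[
t_{ij}=\frac{g_i+h_j}{\sqrt n},\qquad s_{ij}=\frac{S(g_i,h_j)}{\sqrt n}.
\]
Both are $O(n^{-1/2}\log n)$. Given $Y$, apply to each entry $Y_{ij}$, independently, the kernel of Lemma \ref{entry}(1) that takes $\nu_{t_{ij}}$ to $\nu_{s_{ij}}$. Call the resulting matrix $Z$.

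\begin{Lemma}\label{repair}
The matrix $Z$ is nearly balanced, and
\[
\E\sum_{i,j}|Z_{ij}-Y_{ij}|=\big(\sqrt{2/\pi}+o(1)\big)\sigma n^{3/2}.
\]
\end{Lemma}
\begin{proof}
The construction commutes with row permutations, column permutations and transposition. Put $d_j=\bar Z_{1j}-\bar Y_{1j}$. Lemma \ref{entry}(1) gives $\E d_1^2\to0$ and $\E d_1^4\leq K$, so $\bar Z_{11}$ has the required moments.

Since $s_{1j}-t_{1j}=-\Delta(g_1,h_j)/\sqrt n$, every non-zero $d_j$ has the sign of $-g_1$. In particular, one value of $\chi$ serves for the whole row. Also $\E\sum_j\Var(d_j\mid Y)=O(\sqrt n\log n)$. Therefore, in $L^2$,
\begin{equation}\label{rowchange}
\frac1{\sqrt n}\sum_jd_j=-\frac1n\sum_j\Delta(g_1,h_j)(1+\chi\bar Y_{1j})+o(1).
\end{equation}
The pairs $(h_j,\bar Y_{1j})$ are independent and identically distributed. For a Lipschitz function $f$, symmetry within a column gives $\E f(h_1)\bar Y_{11}=O(n^{-1/2})$. Hence, in $L^4$,
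\[
\frac1n\sum_jf(h_j)\to\E f(G),\qquad \frac1n\sum_jf(h_j)\bar Y_{1j}\to0.
\]
By \eqref{factor}, $\Delta(g,h)=g+h+U_1(g)\cdot U_2(h)+U_2(g)\cdot U_1(h)$. Apply the two limits to $f=1$, to $f(h)=h$ and to the coordinates of $U$. The right side of \eqref{rowchange} is then $-g_1+o(1)$ in $L^2$.

It follows that $n^{-1/2}\sum_j\bar Z_{1j}\to0$ in $L^2$, so $Z$ is nearly balanced. Finally, the common sign gives $\E\sum_j|d_j|=\E|\sum_jd_j|=(\E|G|+o(1))\sqrt n$.
\end{proof}

Fix $\eta$. For a $k\times k$ array $x$, define the weight
\[
\Lambda(x)=\Big(\frac n\ell\Big)^k\exp\Big(-\frac1{2\ell}\sum_{r=1}^{2k}z_r(x)^2\Big).
\]
By Lemmas \ref{sums} and \ref{repair},
\begin{equation}\label{logweight}
\E\log\Lambda(Z^{(\ell)})=\kappa_\ell+o(n).
\end{equation}

\begin{Lemma}\label{weight}
Uniformly over $k\times k$ arrays $v$ with $\max|v_{ij}|\leq n^{-1/3}$, we have $\E_{\nu_v}\Lambda\leq e^{o(n)}$.
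\end{Lemma}
\begin{proof}
Let $\xi_i,\zeta_j$, for $i,j\leq k$, be independent centered Gaussians of variance $1/\ell$. Writing the exponential in $\Lambda$ as their characteristic function gives
\[
\E_{\nu_v}\Lambda\leq\Big(\frac n\ell\Big)^k\,\E\prod_{i,j\leq k}\Big|\E_{\nu_{v_{ij}}}e^{\mathrm i(\xi_i+\zeta_j)\bar x}\Big|.
\]
Call a variable small if its modulus is at most $n^{-1/10}$. The probability that more than $\sqrt n$ of the variables are not small is at most $4^k(2e^{-\ell n^{-1/5}/2})^{\sqrt n}$. This event contributes $o(1)$ to the right side.

Otherwise there are $k'=k-\lceil\sqrt n\rceil$ rows and $k'$ columns whose variables are all small. They can be chosen in $e^{o(n)}$ ways. For a given choice, Lemma \ref{entry}(3) bounds the product by $\exp(-\frac{1-o(1)}2\sum(\xi_i+\zeta_j)^2)$, where the sum is over the chosen rows and columns. This sum is a non-negative quadratic form having the eigenvalue $k'$ with multiplicity $2k'-2$. The expectation of the bound is therefore at most
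\[
\big(1+(1-o(1))k'/\ell\big)^{-(k'-1)}=(n/\ell)^{-k}e^{o(n)}.\qedhere
\]
\end{proof}

\begin{Prop}\label{entropyZ}
For every fixed $\eta$, we have $D(Z^{(\ell)}\|Y^{(\ell)})\leq\kappa_\ell+o(n)$.
\end{Prop}
\begin{proof}
All arrays and sums in this proof are restricted to $i,j\leq k$. Write $\nu_0$ for the law of $Y^{(\ell)}$, and let $\omega=(g_1,\ldots,g_k,h_1,\ldots,h_k)$. Let $P_\omega$ and $Q_\omega$ be the laws of $Z^{(\ell)}$ and $Y^{(\ell)}$ given $\omega$.

\smallskip
\textit{Step 1: the margins are known.} We claim that
\begin{equation}\label{given}
\E D(P_\omega\|\nu_s)\leq\kappa_\ell+o(n).
\end{equation}
Given $\omega$, a single Markov kernel takes $Q_\omega$ to $P_\omega$ and $\nu_t$ to $\nu_s$. By data processing, the left side of \eqref{given} is at most
\[
\E D(Q_\omega\|\nu_t)=I(Y^{(\ell)};\omega)-\sum_{i,j}\E\big(t_{ij}\bar Y_{ij}-\psi(t_{ij})\big).
\]
Symmetry within each line gives $\E t_{ij}\bar Y_{ij}=(2+o(1))/n$, and \eqref{psi} gives $\E\psi(t_{ij})=(1+o(1))/n$. So the sum is $k^2/n+o(n)$.

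The vector $\omega$ is a function of $2k$ full line sums of $Y$. Each has entropy $H(T_n)$. Given $Y^{(\ell)}$, they are independent and each has entropy $H(T_\ell)$. Thus $I(Y^{(\ell)};\omega)\leq2k(H(T_n)-H(T_\ell))$. The Gaussian entropy bound for an integer variable and Lemma \ref{local} give, respectively,
\[
H(T_n)\leq\tfrac12\log\big(2\pi e(n\sigma^2+\tfrac1{12})\big),\qquad H(T_\ell)\geq\tfrac12\log(2\pi e\ell\sigma^2)-o(1).
\]
Hence $I(Y^{(\ell)};\omega)\leq k\log(n/\ell)+o(n)$, which proves \eqref{given}.

\smallskip
\textit{Step 2: their order is forgotten.} Let $\tau$ be the pair of multisets $\{g_1,\ldots,g_k\}$ and $\{h_1,\ldots,h_k\}$. Given $\tau$, the two halves of $\omega$ are independent uniform arrangements of them. Define
\[
P_\tau=\E[P_\omega\mid\tau],\qquad L_\tau=\E\Big[\frac{d\nu_s}{d\nu_0}\,\Big|\,\tau\Big],\qquad D_\tau=D(P_\tau\|\nu_0).
\]
Joint convexity of relative entropy and the Gibbs inequality give, respectively,
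\begin{align*}
D_\tau-\E_{P_\tau}\log L_\tau&\leq\E[D(P_\omega\|\nu_s)\mid\tau],\\
2\E_{P_\tau}\log L_\tau+\E_{P_\tau}\log\Lambda&\leq D_\tau+\log\E_{\nu_0}[L_\tau^2\Lambda].
\end{align*}
The first line also shows that $D_\tau$ is finite, since $\log L_\tau$ grows at most linearly. Add twice the first line to the second and average over $\tau$. By convexity, \eqref{logweight} and \eqref{given},
\begin{equation}\label{reduce}
D(Z^{(\ell)}\|Y^{(\ell)})\leq\E D_\tau\leq\kappa_\ell+\E\log\E_{\nu_0}[L_\tau^2\Lambda]+o(n).
\end{equation}

\smallskip
\textit{Step 3: the second moment.} Given $\tau$, let $s'$ be an independent copy of the array $s$. By \eqref{psi} and Lemma \ref{weight},
\[
\E_{\nu_0}\Big[\frac{d\nu_s}{d\nu_0}\frac{d\nu_{s'}}{d\nu_0}\Lambda\Big]
=e^{\sum(\psi(s_{ij}+s'_{ij})-\psi(s_{ij})-\psi(s'_{ij}))}\,\E_{\nu_{s+s'}}\Lambda
\leq e^{\sum s_{ij}s'_{ij}+o(n)},
\]
uniformly in $s$ and $s'$. Therefore $\log\E_{\nu_0}[L_\tau^2\Lambda]\leq\Psi+o(n)$, where
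\[
\Psi=\log\E\big[e^{\sum s_{ij}s'_{ij}}\mid\tau\big].
\]
By symmetry, $\Psi$ is unchanged if the arrangement defining $s$ is held fixed. The $g_i$ and $h_j$ take $O(\log^2n)$ values. By the law of large numbers, their empirical laws and second moments converge in probability to those of $G$. So Lemma \ref{perm} shows that $\Psi_+/n\to0$ in probability.

By Cauchy--Schwarz, $\Psi\leq\sum s_{ij}^2\leq K(\sum g_i^2+\sum h_j^2)$. Thus $\Psi_+/n$ is bounded in $L^2$, and $\E\Psi_+=o(n)$. Substituting in \eqref{reduce} proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Every $x\in\M$ satisfies
\[
\sum_{i,j}|Y_{ij}-x_{ij}|\geq\sum_i\Big|\sum_jY_{ij}-Cn\Big|.
\]
By the central limit theorem and the uniform moment bounds,
\[
W_1(X,Y)\geq\E\min_{x\in\M}\sum_{i,j}|Y_{ij}-x_{ij}|\geq n\sigma\,\E|T_n|=\big(\sqrt{2/\pi}+o(1)\big)\sigma n^{3/2}.
\]
Conversely, fix $\eta$. By Lemma \ref{repair} and Proposition \ref{entropyZ}, we may apply Proposition \ref{stability} to $Z$. Hence
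\[
W_1(X^{(\ell)},Y^{(\ell)})\leq W_1(X^{(\ell)},Z^{(\ell)})+W_1(Z^{(\ell)},Y^{(\ell)})\leq\big(\sqrt{2/\pi}+o(1)\big)\sigma n^{3/2}.
\]
Lemma \ref{border} now gives
\[
\limsup_{n\to\infty}\frac{W_1(X,Y)}{\sigma n^{3/2}}\leq\sqrt{2/\pi}+K\sqrt{\eta\log(K/\eta)}.
\]
Letting $\eta\to0$ proves both assertions.
\end{proof}

\section{Proof of Theorems \ref{hamming} and \ref{others}.}
\begin{proof}[Proof of Theorem \ref{hamming}]
The upper bound on $W_0$ is part of Lemma \ref{border}. For the lower bound, let $M\geq1$ and define
\[
f(x)=\min(\bar x,M)-\E\min(\bar Y_{11},M),\qquad \Phi(x)=\sum_i\Big|\sum_jf(x_{ij})\Big|.
\]
Since $\bar x>-1$ for $x\geq0$, changing one entry changes $\Phi$ by at most $M+1$. The variable $\bar Y_{11}-f(Y_{11})$ is centered. Its standard deviation is at most some $\varepsilon_M$ that does not depend on $C$ and tends to $0$ as $M\to\infty$. Therefore
\[
\E\Phi(Y)\geq\big(\sqrt{2/\pi}-\varepsilon_M-o(1)\big)n^{3/2}.
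\]
For $X$, we have $\sum_jf(X_{1j})=-\sum_j(\bar X_{1j}-f(X_{1j}))$. Split the last sum into two halves and apply Lemma \ref{row} to each. This gives $\E\Phi(X)\leq K\varepsilon_Mn^{3/2}$. For a large absolute constant $M$, it follows that
\[
(M+1)W_0(X,Y)\geq\E\Phi(Y)-\E\Phi(X)\geq\tfrac12n^{3/2}.
\]

For the last assertion, fix any $M\geq1$ and call an entry large if it is at least $M\sigma$. The probability of this is bounded below uniformly in $C$. By Chernoff bounds, with probability $1-o(1/n)$ every line of $Y$ has at least $n^{3/4}$ large entries and sum at most $Cn+\sigma n^{2/3}$.

On this event, mark $\lceil z/M\rceil$ large entries in each line whose sum is $Cn+\sigma z$ with $z>0$, and set all marked entries to zero. No line sum now exceeds $Cn$. The row deficits and the column deficits have the same total, so the north-west corner rule fills them by increasing at most $2n-1$ entries. Off the event, change at most $n^2$ entries to reach any table. The expected number of changes is at most $2n^{3/2}/M+O(n)$, and $M$ is arbitrary.
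\end{proof}

\begin{proof}[Proof of Theorem \ref{others}]
For (1), fix $n$ and let $C\to\infty$. In the coordinates of the top left $(n-1)\times(n-1)$ block, $X/(Cn)$ is uniform on the points of a grid of mesh $1/(Cn)$ in the Birkhoff polytope. So $X/C\to n\mathsf B$ in law. Also $Y/C\to\mathsf E$ in law. Second moments stay bounded, so both convergences hold in $W_1$. Hence
\[
W_1(n\mathsf B,\mathsf E)=\lim_{C\to\infty}\frac{W_1(X,Y)}{C}.
\]
Since $\sigma/C\to1$ and Theorem \ref{main} is uniform in $C$, this proves (1).

For (2), replace $C$ by $p$, $\sigma^2$ by $p(1-p)$ and $\mathbb Z_{\geq0}$ by $\{0,1\}$, and let constants depend on $\delta$. Again $X'$ is $Y'$ conditioned on its margins. The proof of Theorem \ref{main} uses the geometric law only through Section \ref{secPrelim}, so we check the facts needed from that section.

The entries are bounded, which gives \eqref{psi} and Lemma \ref{entry}(2). It also gives the fourth moment bound, which was the only use of Lemma \ref{row} in that proof.

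For Lemma \ref{entry}(1), let $c,c'$ be the means of $\nu_t,\nu_s$. If $c'\leq c$, change a $1$ to a $0$ with probability $(c-c')/c$. If $c'>c$, change a $0$ to a $1$ with probability $(c'-c)/(1-c)$. The stated estimates hold with $\chi=\sigma/p$ and $\chi=-\sigma/(1-p)$ respectively. Lemma \ref{entry}(3), and hence Lemma \ref{local}, follows from
\[
|\E_{\nu_t}e^{\mathrm iu\bar x}|^2=1-2\sigma^2\psi''(t)(1-\cos(u/\sigma)).
\]

Finally, by the enumeration theorem of Canfield, Greenhill and McKay \cite{CGM}, for $p\in[\delta,1-\delta]$ the number of $n\times n$ binary matrices with all line sums $pn$ is
\[
\binom n{pn}^{2n}\binom{n^2}{pn^2}^{-1}e^{-1/2+o(1)}.
\]
By Stirling's formula, $Y'$ has these margins with probability $(2\pi\sigma^2)^{-(n-1/2)}n^{-(n-1)}e^{O(1)}$. This is the estimate of $p_n$ in Theorem \ref{CM}. The proof of Theorem \ref{main} therefore applies and gives (2).
\end{proof}

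\end{document}
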